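# An Elementary Convergence Proof for Gossip Computation of U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of both convergence theorems of Pelckmans and Suykens, for the algorithms $U1$-gossip and $U2$-gossip. One algebraic identity and Markov's inequality replace the bias estimates and the martingale concentration inequality of the original analysis. The resulting bounds are also stronger: the bias term disappears, and the leading term is smaller by a factor of order $n/\sqrt{1-\lambda_2}$, where $n$ is the size of the network and $1-\lambda_2$ its spectral gap.

**Keywords:** Gossip algorithm, U-statistics, Spectral gap, Concentration inequality.

## 1. INTRODUCTION

In a *gossip algorithm*, the vertices of a network evaluate a function of all their data through random exchanges between neighbors; see Boyd et al. (2006) for the case of averages. Pelckmans and Suykens (2009) designed two such algorithms for second order U-statistics. Their main results, Theorems 1 and 2, bound the error at every vertex with high probability. This note reproves both, under the same numbers and with the original constants.

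Vertex $v_i$ holds a sample $Z_i$, for $i=1,\dots,n$. The samples are held fixed, so all probabilities refer to the choices of the algorithm. The kernel $h$ is symmetric with $h(z,z)=0$ (misprinted as $h(z,z')=0$ in the original). The quantities to be computed are

$$U_n(v_i)=\frac1n\sum_{j=1}^n h(Z_i,Z_j),\qquad U_n=\binom n2^{-1}\sum_{i<j}h(Z_i,Z_j). \tag{1}$$

The original proof splits the error into a bias and a fluctuation. It bounds the bias by an eigenvector expansion. It bounds the increments of a Doob martingale by a second expansion, and then invokes the inequality of McDiarmid (1989). Colin et al. (2015, 2026) sharpen the bias estimates, but we know of no later proof of the two high-probability bounds.

General results on Markov chains offer other routes. Glynn and Ormoneit (2002) construct a martingale from Poisson's equation and then apply the Azuma–Hoeffding argument. The spectral Hoeffding inequalities of León and Perron (2004) and Fan et al. (2021) have a short proof by Kachaiev (2026), which uses an operator factorization, a resolvent bound and Hoeffding's lemma. They also need a further reduction here, because the samples seen at a fixed vertex do not in general form a homogeneous Markov chain, and the start is not stationary.

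The proof below uses none of these tools and does not split the error. Its main step, Lemma 1, substitutes the telescoping identity for $\prod_s(1+\theta Y_s)$ into itself. Inequalities of the type of Lemma 1 are known: Rio (2017, Chapter 2) and Dedecker (2001) derive more general ones from moment inequalities. Replacing an exponential by such a product is also a classical device; see Azuma (1967), McLeish (1974), and the related product moments of Saks et al. (2026). Our contribution is the direct derivation, together with a reduction of both gossip theorems to it that is accurate enough for every network size.

We use the following notation. The network is a loopless, possibly directed graph with weights $a_{ij}\ge0$ and degrees $d_i=\sum_j a_{ij}>0$. The unit vectors of $\mathbb R^n$ are $e_i$, and $u=(1/n,\dots,1/n)^T$. The matrix $H$ has entries $h(Z_i,Z_j)$ and columns $h_i$, so that

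$$u^Th_i=U_n(v_i),\qquad u^THu=\frac{n-1}{n}\,U_n. \tag{2}$$

We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix. The bounds therefore also hold with the Frobenius norm. We set $0^0=1$.

Section 2 fixes the time model. Section 3 contains the complete proof, first for $U1$-gossip and then for $U2$-gossip. Section 4 concludes.

## 2. ASYNCHRONOUS TIME MODEL

The vertices wake up according to independent Poisson clocks of rate one. As in Pelckmans and Suykens (2009), time is counted in iterations, and this count is available to all vertices. In a *call*, a uniformly chosen vertex $v_i$ contacts a vertex $v_j\neq v_i$, chosen with probability $a_{ij}/d_i$. Distinct calls are independent.

We write $\mathcal F_r$ for the $\sigma$-field generated by the calls of the first $r$ iterations, and $\mathbb E_r$ for conditional expectation given $\mathcal F_r$.

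## 3. GOSSIP ALGORITHMS FOR U-STATISTICS

### 3.1 Computing $U_n(v_i)$

The first algorithm compares the sample of each vertex with the samples that pass through it.

> **Algorithm 1: $U1$-gossip.** Vertex $v_i$ has a traveling register, initially holding $Z_i$, and a sum $z_i^0=0$. At iteration $s=1,2,\dots$:
>
> 1. One call is made, and its two vertices swap their traveling registers.
> 2. Every $v_i$ sets $z_i^s=z_i^{s-1}+h(Z_i,Z)$, where $Z$ is the content of its traveling register.

A swap between $v_i$ and $v_j$ has the permutation matrix $I_n-(e_i-e_j)(e_i-e_j)^T$. Let $W^{(s)}$ be the matrix used at iteration $s$, and put

$$W=\mathbb E[W^{(s)}],\qquad R_s=W^{(s)}\cdots W^{(1)},\qquad R_0=I_n.$$

After iteration $s$, the register of $v_i$ holds the sample $Z_j$ for which $R_se_j=e_i$. Since the calls are independent,

$$\mathbb E_r[R_s]=W^{s-r}R_r\qquad(0\le r\le s). \tag{3}$$

The matrix $I_n-W$ is an average of matrices $(e_i-e_j)(e_i-e_j)^T$ with $i\ne j$. Hence it is symmetric and positive semidefinite, has trace 2, and annihilates $u$. Let $1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_n$ be the eigenvalues of $W$. As in the original, we assume $\lambda_2<1$, which means that the graph is connected when directions are ignored.

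*Proposition 1.* (**Mixing**). If $n\ge3$, then $\lambda_2\ge0$, and for all $i$ and all $k\ge0$,

$$\|W^ke_i-u\|_2\le\lambda_2^k\sqrt{1-1/n}. \tag{4}$$

**Proof:** The trace gives $(1-\lambda_2)+(1-\lambda_n)\le2$, that is, $\lambda_n\ge-\lambda_2$. So $W$ has norm $\lambda_2$ on the invariant subspace $u^\perp$. The vector $e_i-u$ lies in this subspace and has length $\sqrt{1-1/n}$, and $W^ke_i-u=W^k(e_i-u)$. □

The trace argument replaces the assertion in the original that $W$ is positive definite. That can fail: the path on three vertices gives the eigenvalues $1,\frac12,-\frac12$.

The next lemma turns geometric decay of conditional means into an error bound.

*Lemma 1.* (**Averages of a mixing sequence**). Let $\kappa\ge0$ and $0\le\lambda<1$. Suppose that each $Y_s$ is $\mathcal F_s$-measurable and that

$$\big|\mathbb E_r[Y_s]\big|\le\kappa\lambda^{s-r}\qquad(0\le r\le s). \tag{5}$$

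Fix $t\ge1$ and $0<\eta\le1/3$. Then, with probability greater than $1-\eta$,

$$\Big|\frac1t\sum_{s=1}^tY_s\Big|\le\kappa\epsilon,\qquad\text{where }\ \epsilon=\sqrt{\frac{5\ln(2/\eta)}{(1-\lambda)t}}. \tag{6}$$

**Proof:** Taking $r=s$ in (5) gives $|Y_s|\le\kappa$. We may therefore assume $\epsilon\le1$ and $\kappa>0$, and rescale to $\kappa=1$. Put

$$\theta=\frac{(1-\lambda)\epsilon}{2},\qquad c=\sum_{k\ge1}\lambda^k=\frac{\lambda}{1-\lambda},\qquad \Pi_m=\prod_{s=1}^m(1+\theta Y_s),$$

with $\Pi_0=1$. Both $\theta$ and $\theta c$ are at most $1/2$, and in particular $\Pi_m>0$. Substituting the telescoping identity $\Pi_m=1+\theta\sum_{s=1}^m\Pi_{s-1}Y_s$ into itself gives

$$\Pi_m=1+\theta\sum_{s=1}^mY_s+\theta^2\sum_{1\le r<s\le m}\Pi_{r-1}Y_rY_s. \tag{7}$$

By (5), we have $\mathbb E[Y_s]\le\lambda^s$ and

$$\mathbb E[\Pi_{r-1}Y_rY_s]=\mathbb E\big[\Pi_{r-1}Y_r\,\mathbb E_r[Y_s]\big]\le\lambda^{s-r}\,\mathbb E[\Pi_{r-1}].$$

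Taking expectations in (7) and summing over $s$ yields

$$\mathbb E[\Pi_m]\le\frac32+\theta^2c\sum_{r=1}^m\mathbb E[\Pi_{r-1}].$$

By induction on $m$, it follows that $\mathbb E[\Pi_m]\le\frac32(1+\theta^2c)^m$.

For $|x|\le1/2$ we have $e^x\le(1+x)e^{x^2}$. Indeed, $\ln(1+x)-x+x^2$ vanishes at $0$, and its derivative $x(1+2x)/(1+x)$ is nonpositive on $[-1/2,0]$ and nonnegative afterwards. Thus $S=\sum_{s=1}^tY_s$ satisfies $e^{\theta S}\le e^{\theta^2t}\,\Pi_t$. Markov's inequality and $1+c=1/(1-\lambda)$ give

$$\mathbb P(S>t\epsilon)\le\tfrac32\,e^{\theta^2(1+c)t-\theta t\epsilon}=\tfrac32\,e^{-(1-\lambda)t\epsilon^2/4}=\tfrac32(\eta/2)^{5/4}.$$

The same bound holds for $-S$. The two tails add up to at most $3(\eta/2)^{5/4}=\eta\,(81\eta/32)^{1/4}<\eta$. □

The first theorem now only requires checking (5).

*Theorem 1.* (**Convergence of $U1$-gossip**). Let $n\ge2$, $t\ge1$ and $0<\delta\le1$. With probability greater than $1-\delta$, every vertex $v_i$ satisfies both

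$$\Big|\frac{z_i^t}{t}-U_n(v_i)\Big|\le\|h_i\|_2\sqrt{\frac{5\ln(2n/\delta)}{(1-\lambda_2)t}} \tag{8}$$

and the bound of Pelckmans and Suykens (2009, eq. (39)),

$$\Big|\frac{z_i^t}{t}-U_n(v_i)\Big|\le\frac{\sqrt2\,n\|h_i\|_2}{1-\lambda_2}\sqrt{\frac{\ln(2n/\delta)}{t}}+\left|\frac{(n-1)\lambda_2}{(1-\lambda_2)t}\right|\|h_i\|_2. \tag{9}$$

**Proof:** Let $n\ge3$ and fix $i$. By (2), the error $z_i^t/t-U_n(v_i)$ is the average of $Y_1,\dots,Y_t$, where $Y_s=e_i^TR_sh_i-u^Th_i$. The permutation matrix $R_r$ preserves lengths and satisfies $u^TR_r=u^T$. So (3), (4) and the Cauchy–Schwarz inequality give

$$\big|\mathbb E_r[Y_s]\big|=\big|(W^{s-r}e_i-u)^TR_rh_i\big|\le\lambda_2^{s-r}\|h_i\|_2.$$

Lemma 1 with $\eta=\delta/n$ and a union bound over $i$ prove (8). The right side of (8) is at most the first term of (9), because $5(1-\lambda_2)\le5\le2n^2$.

If $n=2$, the two registers are swapped at every iteration, so $\lambda_2=-1$ and $z_i^t=\lceil t/2\rceil\,h(Z_1,Z_2)$. The error is then at most $\|h_i\|_2/(2t)$, which is within both bounds. □

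The original statement has a supremum over $i$ on the left and a free index $i$ on the right. The simultaneous bound (9) also implies the reading with a maximum over $i$ on both sides.

### 3.2 Computing $U_n$

The second algorithm lets both arguments of the kernel travel.

> **Algorithm 2: $U2$-gossip.** Vertex $v_i$ has two traveling registers, both initially holding $Z_i$, and a sum $z_i^0=0$. At iteration $s=1,2,\dots$:
>
> 1. One call is made, and its two vertices swap their first registers.
> 2. An independent call is made, and its two vertices swap their second registers.
> 3. Every $v_i$ sets $z_i^s=z_i^{s-1}+h(Z,Z')$, where $Z$ and $Z'$ are the contents of its registers.

After $t$ iterations, the estimate at $v_i$ is $\hat U_n^i=\frac{n}{n-1}\cdot\frac{z_i^t}{t}$. The original bound has $1-\lambda_2^2$ in its denominators and so asserts nothing for $n=2$. We therefore take $n\ge3$.

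*Theorem 2.* (**Convergence of $U2$-gossip**). Let $n\ge3$, $t\ge1$ and $0<\delta\le1$. With probability greater than $1-\delta$,

$$\max_i\big|\hat U_n^i-U_n\big|\le\|H\|_2\sqrt{\frac{15\ln(2n/\delta)}{(1-\lambda_2)t}}. \tag{10}$$

This implies the bound of Pelckmans and Suykens (2009, eq. (50)),

$$\max_i\big|\hat U_n^i-U_n\big|\le\frac{\sqrt2\,n\|H\|_2}{1-\lambda_2^2}\sqrt{\frac{\ln(2n/\delta)}{t}}+\frac{n\lambda_2^2}{(1-\lambda_2^2)t}\|H\|_2. \tag{11}$$

**Proof:** Let $R_s$ and $Q_s$ be the permutation matrices of the first and second registers, and put

$$M_s=\tfrac12\big(R_sHQ_s^T+Q_sHR_s^T\big).$$

This matrix is symmetric, with $\|M_s\|_2\le\|H\|_2$ and, by (2), $u^TM_su=\frac{n-1}{n}U_n$. Given $\mathcal F_r$, the matrices $R_s$ and $Q_s$ are independent. Hence (3) gives $\mathbb E_r[M_s]=W^{s-r}M_rW^{s-r}$.

Fix $i$. The error $\hat U_n^i-U_n$ is the average of $Y_1,\dots,Y_t$, where $Y_s=\frac{n}{n-1}e_i^TM_se_i-U_n$. With $w=W^{s-r}e_i$, the conditional mean is a difference of squares:

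$$\mathbb E_r[Y_s]=\frac{n}{n-1}\big(w^TM_rw-u^TM_ru\big)=\frac{n}{n-1}(w-u)^TM_r(w+u). \tag{12}$$

Proposition 1 bounds $\|w-u\|_2$. Since $u^Tw=1/n$, it also gives $\|w+u\|_2^2=\|w-u\|_2^2+4/n\le1+3/n$. Therefore

$$\big|\mathbb E_r[Y_s]\big|\le\sqrt{\frac{n+3}{n-1}}\;\|H\|_2\,\lambda_2^{s-r}\le\sqrt3\,\|H\|_2\,\lambda_2^{s-r}.$$

Lemma 1 with $\eta=\delta/n$ and a union bound over $i$ prove (10).

The right side of (10) is at most the first term of (11) provided that $15(1-\lambda_2)(1+\lambda_2)^2\le2n^2$. On $[0,1]$ the left side of this condition is largest at $\lambda_2=1/3$, where it equals $160/9<18\le2n^2$. □

The factorization (12) accounts for the cross term $2(w-u)^TM_ru$, which in general decays like $\lambda_2^{s-r}$ rather than $\lambda_2^{2(s-r)}$. This term is missing from the original bias computation, eq. (48) there. Its contribution does appear in the bias bound of Colin et al. (2015).

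## 4. CONCLUSION

Both convergence theorems follow from the contraction (4) and the identity (7). The bias needs no separate lemma, since it is the linear term of (7) and costs only the factor $3/2$. No concentration inequality is imported. Beyond elementary calculus, the proof uses the spectral theorem for symmetric matrices and the inequalities of Cauchy–Schwarz and Markov.

Pelckmans and Suykens asked for lower bounds matching (9) and (11). Bounds (8) and (10) show that their dependence on $n$ and $\lambda_2$ cannot be matched. We have not determined for which graphs and kernels (8) and (10) are themselves sharp.
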